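# TRIANGULATIONS OF NONNEGATIVE TYPE FOR CONTINUOUS ANISOTROPIC COEFFICIENTS IN EVERY DIMENSION. APPLICATION TO SEMILINEAR STATE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz polyhedron or a bounded $C^1$ domain, and let $A$ be a continuous, symmetric and positive definite diffusion matrix. We prove that there is a quasi-uniform sequence of triangulations, depending on $A$, for which the exact stiffness matrix of linear finite elements has an entry less than or equal to $-ch^{N-2}$ on every edge. For $N\ge4$ such a bound cannot hold element by element. On polyhedra we deduce a comparison principle and a uniform error estimate for a monotone semilinear equation with Lipschitz nonlinearity and boundary control.

*Mathematics Subject Classification.* 65N30, 65N50, 35B50, 52B70.

*Key words and phrases.* Finite element method, triangulations of nonnegative type, discrete maximum principle, anisotropic diffusion, state constraints.

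## 1. Introduction

The aim of this paper is to prove that triangulations of nonnegative type exist. P.G. Ciarlet and P.A. Raviart [5] showed that linear finite elements satisfy a maximum principle when the off-diagonal entries of the stiffness matrix are nonpositive. E. Casas and M. Mateos [4] rely on this condition, their hypothesis (H2), to approximate state constrained control problems in dimension three when the states are not in $H^2(\Omega)$. Their operator has variable anisotropic coefficients, and the existence of suitable triangulations is assumed. We show that the condition can be met in every dimension, for all continuous symmetric elliptic coefficients, on Lipschitz polyhedra and on $C^1$ domains.

The main difficulty comes from the variation of the coefficients. The usual sufficient condition is that no element has an obtuse dihedral angle. Right angles, however, produce zero entries, which an arbitrarily small change of the coefficients can make positive. The natural remedy is to use uniformly acute elements, but E. Kopczyński, I. Pak and P. Przytycki [12] proved that these cannot fill $\mathbb R^N$ when $N\ge4$. Strict signs must therefore come from a compensation between different elements.

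We obtain this compensation by an explicit construction. If a simplex contains its weighted circumcenter in its interior, and the same is true for each face, then it has a triangulation in which every edge carries a strictly negative entry. The triangulation induced on a face depends only on that face, so these pieces fit together. To use them we need conforming subdivisions into such simplices, with uniform bounds. This auxiliary question is close to Hadwiger's conjecture that every simplex can be dissected into orthoschemes, recently proved in [19]. A dissection need not be face to face, so we include a proof of the statement that we need.

Our result is an existence theorem. The constants are not explicit, the triangulations need not be nested, and we do not propose a practical mesh generator. Merely measurable coefficients are not covered.

The paper is organized as follows. Section 2 contains the main theorem, the construction inside one simplex and the passage to variable coefficients. The auxiliary subdivision theorem is proved in Section 3. In Section 4 we apply the result to the state equation of a boundary control problem.

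## 2. Triangulations of nonnegative type

Several criteria for the sign condition are known. For the Laplacian in the plane it is the Delaunay condition on interior edges, but Delaunay triangulations may violate it in dimension three; see F.W. Letniowski [13]. A criterion valid in all dimensions was given by J. Xu and L. Zikatanov [18]. For anisotropic operators see X. Li and W. Huang [14], and for admissible clusters of obtuse tetrahedra see [1].

Concerning existence, surfaces have acute triangulations; see Yu.D. Burago and V.A. Zalgaller [3] and Y. Colin de Verdière and A. Marin [6]. In dimension three, acute triangulations of the whole space, of slabs and of the Platonic solids are constructed in [8, 12, 17]. The survey [2] describes nonobtuse constructions. We know of no published existence theorem for general variable coefficients when $N\ge3$.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. All triangulations are face to face. Given a triangulation $\mathcal T_h$, we denote by $h$ its largest diameter, by $\bar\Omega_h$ the union of its elements, and by $\varphi_i$ the piecewise linear basis function of the vertex $x_i$. A sequence of triangulations is *quasi-uniform* if every element contains a ball of radius $ch$, with $c>0$ fixed.

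**Theorem 1.** *Suppose that $\Omega$ is a polyhedron or is of class $C^1$. Let $A$ be symmetric, positive definite and continuous in a neighborhood of $\bar\Omega$. Then there exist $c>0$ and a quasi-uniform sequence of triangulations $\mathcal T_h$, with $h\to0$, such that*

$$\int_{\Omega_h}A\nabla\varphi_i\cdot\nabla\varphi_j\,dx\le-c\,h^{N-2}\qquad\text{for every edge }[x_i,x_j]\text{ of }\mathcal T_h. \tag{1}$$

*The boundary vertices lie on $\Gamma$, and $\bar\Omega_h$ is the image of $\bar\Omega$ by a map that tends to the identity in the Lipschitz norm.*

*If $\Omega$ is a polyhedron, then $\Omega_h=\Omega$, and $\mathcal T_h$ can be chosen to refine any given triangulation $X$ of $\bar\Omega$. In this case (1) also holds with the integral restricted to any $N$-simplex of $X$ containing the edge.*

### 2.1. Centered simplices.

All our simplicial complexes are finite and pure. We write $\rho\le\sigma$ if $\rho$ is a face of $\sigma$, and $\rho<\sigma$ if it is a proper face. The symbol $*$ denotes the join, and $a\asymp b$ means that $a/b$ lies between two positive constants.

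A *Euclidean complex* has a Euclidean metric on each simplex, and these metrics agree on common faces. A simplex is *$\Lambda$-regular* if its edges are at most $\Lambda$ and its altitudes are at least $1/\Lambda$.

We call $[v_0,\dots,v_j]$ a *path simplex* if the vectors $e_i=v_i-v_{i-1}$ are mutually orthogonal. Its faces are path simplices too. The point $v_0+\sum x_ie_i$ has barycentric coordinates

$$\lambda_0=1-x_1,\quad\lambda_1=x_1-x_2,\quad\dots,\quad\lambda_j=x_j. \tag{2}$$

Hence $-\nabla\lambda_{i-1}\cdot\nabla\lambda_i=|e_i|^{-2}$, and $\nabla\lambda_i\cdot\nabla\lambda_l=0$ if $|i-l|\ge2$.

A *$\Lambda$-path complex* is a complex of $\Lambda$-regular path simplices whose vertices carry integer labels in $[-\Lambda,\Lambda]$, strictly increasing along every path.

We use the standard notion of weighted circumcenter; see for instance D. Glickenstein [10].

**Definition 1.** Let every vertex $v$ have a real weight $w(v)$. The *power* of $x$ with respect to $v$ is $|x-v|^2-w(v)$. The *center* $c_\sigma$ of a simplex $\sigma$ is the point of its affine hull having the same power $R_\sigma$ with respect to all its vertices. A weighted complex is *$\Lambda$-centered* if $|w|\le\Lambda$ and, for every simplex $\sigma$ of any dimension, $\sigma$ is $\Lambda$-regular and the barycentric coordinates of $c_\sigma$ in $\sigma$ are at least $1/\Lambda$.

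If $x$ has the same power $R$ with respect to all vertices of $\sigma$, then $c_\sigma$ is the orthogonal projection of $x$ on $\operatorname{aff}\sigma$, and

$$|x-c_\sigma|^2=R-R_\sigma. \tag{3}$$

In what follows, $\Lambda'$ denotes a constant depending only on $\Lambda$ and the dimension.

**Lemma 1.** (a) *If $K$ is $\Lambda$-centered, the simplices $[c_{\sigma_0},\dots,c_{\sigma_j}]$, with $\sigma_0<\dots<\sigma_j$, form a subdivision $K'$ of $K$. It is a $\Lambda'$-path complex for the labels $\dim\sigma$.*

(b) *A $\Lambda$-path complex is $\Lambda'$-centered for weights that depend only on the labels, on $\Lambda$ and on the dimension.*

*Proof.* Part (a) holds because $c_\rho$ is the projection of $c_\sigma$ on $\operatorname{aff}\rho$ when $\rho<\sigma$.

For (b), give the weight $\eta^{\ell+\Lambda+1}$ to the vertices of label $\ell$. The center of a path simplex has coordinates

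$$x_i=\frac12+\frac{w(v_{i-1})-w(v_i)}{2|e_i|^2}. \tag{4}$$

For small $\eta$ we get $1>x_1>\dots>x_j>0$ with uniform gaps, and (2) gives the result. □

We call $K'$ the *center subdivision* of $K$. The next theorem is the source of the strict signs.

**Theorem 2.** *Let $P$ be a $\Lambda$-centered $N$-simplex. There is a triangulation of $P$ by $\Lambda'$-regular simplices which coincides on $\partial P$ with the center subdivision and satisfies*

$$k_{ij}:=-\int_P\nabla\varphi_i\cdot\nabla\varphi_j\,dx\ge1/\Lambda'$$

*for all its edges, including those on $\partial P$.*

*Proof.* *1. The triangulation.* Put the origin at $c_P$, and let $L$ be the center subdivision of $\partial P$. Give its vertex $p=c_\rho$ the label $\ell(p)=N-\dim\rho$. For small $\varepsilon>0$ set

$$\varepsilon_l=\varepsilon^{N^l},\qquad s_p=\varepsilon_1+\dots+\varepsilon_{\ell(p)}.$$

For $\mu\in L$, define $z_\mu\in\operatorname{span}\mu$ by $z_\mu\cdot p=s_p$ for all vertices $p$ of $\mu$. Set $z_\emptyset=0$. If $\nu<\mu$, then $z_\mu-z_\nu$ is orthogonal to $\operatorname{span}\nu$.

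Write $\mu=[p_1,\dots,p_k]$ with increasing labels, and put $p_0=0$ and $s_{p_0}=0$. Then $0*\mu$ is a path simplex with $e_i=p_i-p_{i-1}$, and

$$z_\mu=\sum_{i=1}^kx_ie_i,\qquad x_i=\frac{s_{p_i}-s_{p_{i-1}}}{|e_i|^2}.$$

With constants independent of $\varepsilon$, we have

$$x_1\le C\varepsilon_1,\qquad x_i\ge c\,\varepsilon_{\ell(p_i)},\qquad x_{i+1}\le C\varepsilon_{\ell(p_i)+1}. \tag{5}$$

By (2), $z_\mu$ is in the relative interior of $0*\mu$, and its barycentric coordinate at $p_i$ is at least $c\,\varepsilon_{\ell(p_i)}$.

Starting from $0*L$, perform stellar subdivisions at the points $z_\mu$ in order of decreasing dimension. This does not change $L$. The resulting $N$-simplices are

$$S=\mu_k*[z_{\mu_k},z_{\mu_{k+1}},\dots,z_{\mu_N}],\qquad \mu_k<\dots<\mu_N,\quad 0\le k\le N, \tag{6}$$

where $\mu_i$ has $i$ vertices. We call $\mu_k$ the *base* of $S$.

The simplex $S$ is spanned by two mutually orthogonal faces meeting at $z_{\mu_k}$. One is $\mu_k*z_{\mu_k}$, and the other is the path simplex $[z_{\mu_k},\dots,z_{\mu_N}]$. For an affine function, $|\nabla u|^2$ is the sum of the corresponding quantities on these two faces. So $S$ contributes only to edges lying in one of them.

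*2. Edges with an endpoint in $L$.* The distance from $z_\mu$ to $\operatorname{aff}\mu$ is $d_\mu=(1-x_1)|p_1|\asymp1$. The projection of $z_\mu$ on $\operatorname{aff}\mu$ has positive barycentric coordinates $\lambda^\mu_p$, namely $1-x_2,\ x_2-x_3,\ \dots,\ x_k$. Let $m_\mu$ be the total volume of the simplices with base $\mu$. Computing the gradients in $\mu*z_\mu$, we obtain

$$k_{p z_\mu}=m_\mu\frac{\lambda^\mu_p}{d_\mu^2}>0,\qquad k_{pq}=\sum_{\mu\ni p,q}m_\mu\Big(\omega^\mu_{pq}-\frac{\lambda_p^\mu\lambda_q^\mu}{d_\mu^2}\Big). \tag{7}$$

Here $\omega^\mu_{pq}=|p-q|^{-2}$ if $p$ and $q$ are consecutive in $\mu$, and $\omega^\mu_{pq}=0$ otherwise.

Let us prove that $k_{pq}>0$, assuming $\ell(p)<\ell(q)$. If $p$ and $q$ are consecutive in $\mu$, the term of $\mu$ is at least $c\,m_\mu$, since $\lambda_q^\mu\le C\varepsilon_2$.

Otherwise, let $l$ be the label of the predecessor of $q$ in $\mu$. By (5), the term of $\mu$ is at least $-C\varepsilon_{l+1}m_\mu$. Let $\nu$ be obtained from $\mu$ by deleting the vertices between $p$ and $q$. From (6),

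$$m_\mu\asymp\sum_{\mu=\mu_k<\dots<\mu_N}\ \prod_{i>k}|z_{\mu_i}-z_{\mu_{i-1}}|.$$

By Step 1, deleting a vertex of label at most $l$ moves the point $z$ by at least $c\,\varepsilon_l$. At most $N-2$ vertices are deleted, so $m_\nu\ge c\,\varepsilon_l^{N-2}m_\mu$. Since $\varepsilon_{l+1}=\varepsilon_l^N$, the absolute value of the term of $\mu$ is at most $C\varepsilon_l^2$ times the positive term of $\nu$. The number of terms depends only on $N$. Hence $k_{pq}>0$ for small $\varepsilon$, which we now fix.

*3. The remaining edges.* These are the edges $[z_\nu,z_\mu]$ with $\emptyset\le\nu<\mu$. Their coefficient is positive if $\mu$ has exactly one more vertex than $\nu$, and is zero otherwise. We move each $z_\mu$ to $(1+t\theta^{j})z_\mu$, where $j$ is the number of vertices of $\mu$, and differentiate at $t=0$.

In the simplex (6) write $z_i=z_{\mu_i}$ and $b_i=|z_i-z_{i-1}|$. Let $\lambda_i$ be the barycentric coordinate of $z_i$, regarded as an affine function on $\mathbb R^N$. Differentiating its nodal values gives

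$$\frac d{dt}\nabla\lambda_i=-\sum_{l=k}^N\theta^l(z_l\cdot\nabla\lambda_i)\nabla\lambda_l=-\theta^i\nabla\lambda_i+\lambda_i(0)\sum_{l=k}^N\theta^l\nabla\lambda_l.$$

The origin belongs to the affine hull of $\mu_k*z_k$. Thus $\lambda_i(0)=0$ for $i>k$. Moreover $\lambda_k(0)>0$: it equals $1/(1-x_1)$ if $k\ge1$, and $1$ if $k=0$. For $k\le i\le j-2$ we have $\nabla\lambda_i\cdot\nabla\lambda_j=0$, and therefore

$$\frac d{dt}\big(-|S|\,\nabla\lambda_i\cdot\nabla\lambda_j\big)=|S|\,\lambda_i(0)\Big(\frac{\theta^{j-1}-\theta^j}{b_j^2}-\frac{\theta^j-\theta^{j+1}}{b_{j+1}^2}\Big),$$

where the last fraction is absent if $j=N$. For small $\theta$ this is positive when $i=k$ and zero when $i>k$.

Every edge $[z_\nu,z_\mu]$ belongs to some simplex with base $\nu$. So all the zero coefficients have positive derivative, and all the coefficients are positive for small $t>0$.

Finally, the same $\varepsilon,\theta,t$ work for all nearby weighted simplices. The $\Lambda$-centered simplices form a compact set up to isometry, which gives the uniform bounds. □

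### 2.2. Variable coefficients.

We will use the following result, whose proof is given in Section 3.

**Theorem 3.** *For every $n$ and $\Lambda$ there is $\Lambda'$ such that every $n$-dimensional Euclidean complex with $\Lambda$-regular simplices has a subdivision that is $\Lambda'$-centered for some weights.*

*Proof of Theorem 1.* Take a simplicial complex $X$ and a homeomorphism $F:X\to\bar\Omega$ that is a $C^1$ embedding on every simplex. For a polyhedron $F$ is the identity; for a $C^1$ domain see J.R. Munkres [15, Theorem 10.6]. Let $g$ be the pullback by $F$ of the Riemannian metric $A^{-1}$.

Order the vertices of $X$ and let $X_m$ be its Freudenthal subdivision [9], in which each edge is cut into $m$ parts. After scaling by $m$, its simplices have finitely many shapes. Assign to each edge of $X_m$ its $g$-length multiplied by $m$. For large $m$ this defines a Euclidean complex with $\Lambda$-regular simplices, where $\Lambda$ is independent of $m$. Its metric equals $m^2g$ up to a relative error $o(1)$.

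Apply Theorem 3 to this complex, and then Theorem 2 to each centered $N$-simplex. The triangulations agree on common faces. Every $N$-simplex $\tau$ of $X_m$ is thus cut into a bounded number of uniformly regular simplices. The coefficient of each of their edges, computed over $\tau$, is bounded below by a positive constant.

Let $F_h$ be the piecewise affine interpolant of $F$ on this subdivision. The gradient of $F_h\circ F^{-1}-\mathrm{id}$ tends uniformly to zero. Since $\Omega$ is a Lipschitz domain, so does its Lipschitz constant. Hence $F_h$ is injective for large $m$. It defines a quasi-uniform triangulation $\mathcal T_h$, with $h\asymp1/m$ and boundary vertices on $\Gamma$.

For constant $A$, the form $\int A\nabla u\cdot\nabla v\,dx$ is $(\det A)^{1/2}$ times the Dirichlet form of the metric $A^{-1}$. Freezing $A$ and $DF$ at a point of $\tau$, we obtain

$$\int_{F_h(\tau)}A\nabla\varphi_i\cdot\nabla\varphi_j\,dx\le-m^{2-N}\big(c-o(1)\big)$$

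for every edge in $\tau$. The integral vanishes for the edges not in $\tau$. Summing over $\tau$ completes the proof. □

**Remark 1.** On a polyhedron, the same triangulations are of nonnegative type for $\kappa A$, where $\kappa>0$ is constant on each $N$-simplex of $X$. There is no restriction on the jumps of $\kappa$.

**Remark 2.** Suppose that, in a quasi-uniform sequence, each element contributed at most $-ch^{N-2}$ to each of its edges. Rescaling around an interior point and taking a subsequence would give a triangulation of $\mathbb R^N$ whose dihedral angles, in a constant metric, are at most $\pi/2-\epsilon$. For $N\ge4$ this is impossible by [12, Theorems C and D].

## 3. Existence of centered subdivisions

This section is devoted to the proof of Theorem 3, by induction on $n$. For $n=1$ zero weights suffice. We treat $n=2$ directly. For $n\ge3$ we cut the complex orthogonally into balls and pieces that are almost products, and then glue the triangulations of the pieces.

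### 3.1. Planar case.

We choose successively a large $q$, a small $\theta$, a large $B$ and a small $d$, all depending only on $\Lambda$.

On every edge mark the two points at distance $Bd$ from the ends. Divide the segment between them into an even number of equal parts, of length between $d/q$ and $2d/q$, and number the marked points consecutively from $0$. These points and the original vertices get weight zero. It is enough to extend these data to each triangle $T$.

For each vertex $v$ of $T$, let $v'$ be the point of the bisector that projects on the two marked points next to $v$. The three points $v'$ span a triangle $T'$. The rest of $T$ consists of six right triangles at the corners and three trapezoids. The height $r$ of a trapezoid satisfies $r\asymp Bd$ and has slope $O(Bd)$.

*The inner triangle.* Using its incenter, cut $T'$ into six right triangles. Write each as $\{0\le x_2\le x_1\le m\}$ in scaled orthogonal coordinates, with $m=\lceil1/d\rceil$ and $x_2=0$ on $\partial T'$. Cut each unit square along the diagonal through its corner with two odd coordinates. Give these corners a weight equal to a small fixed positive multiple of $d^2$, and the other vertices weight zero. By (4), after scaling by $1/d$ this triangulation is centered, with a constant depending only on $\Lambda$.

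Slide the vertices on $\partial T'$ by $O(d/q)$ so that they project on marked points of even index. Add to the weights in $T'$ a function with Lipschitz constant $O(B^2d^2)$ that equals $(1-2\theta)r^2$ on $\partial T'$. For large $q$ and small $d$, all the centers remain interior.

*The trapezoids.* Join each upper edge to the marked point below its midpoint. Join each lower edge to the upper vertex with the nearest projection. After scaling by $1/d$ and letting $d\to0$, the two sides become parallel lines at distance $r\asymp B$, with weights $0$ and $(1-2\theta)r^2$.

The center of a horizontal edge is then its midpoint. The center of a simplex meeting both lines has relative height $\theta+O(B^{-2})$. For a triangle, it lies on the vertical line through the midpoint of the horizontal edge. So all centers are interior if $\theta q$ is small and $B$ is large.

*The corners.* Here (4) gives $x_1=1/2$ and $x_2=\theta$. The centers of the three sides are also interior.

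All these estimates are uniform, so $d$ can be fixed in terms of $\Lambda$. This proves Theorem 3 for $n=2$.

### 3.2. Products and gluing.

From now on $n\ge3$, and Theorem 3 is assumed in all dimensions less than $n$.

A *Riemannian complex* is a finite collection of compact smooth manifolds with corners, called cells, glued along faces. Faces are also cells, and the cells carry compatible smooth metrics $g$. The complex is *polyhedral* if it is identified, by a diffeomorphism on each cell, with a pure subcomplex of the product of a rational convex polytope and a simplicial complex. We place the vertices of the latter at the unit coordinate vectors.

**Definition 2.** A Riemannian complex $M$ is *meshable with constant $\Lambda$* if, for every small $h>0$, there are a $\Lambda$-path complex $K_h$ and a homeomorphism $f_h:K_h\to M$ such that:

- every cell is the image of a subcomplex;
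- $f_h$ is smooth on each simplex, with second derivatives $O(h^2)$;
- $h^{-2}f_h^*g$ differs from the metric of $K_h$ by $O(h)$.

This property, with the same $\Lambda$, is preserved by passing to a pure subcomplex, by merging cells, and by multiplying $g$ by a positive constant.

The constructions below are made cell by cell. Their constants, including the range of $h$, depend on bounds for the individual cells, metrics, charts and collars. They do not depend on the number of cells.

We will also use the following fact. Let $\mathrm{id}+u$ map every face of a convex polytope into itself, and let $u$ have Lipschitz constant less than one. Then this map is a homeomorphism of the polytope, since it is injective and has degree one.

**Lemma 2.** (a) *There is $\eta>0$, depending only on $\Lambda$ and the dimension, such that if $(M,g)$ is meshable with constant $\Lambda$ and $|g'-g|\le\eta g$, then $(M,g')$ is meshable.*

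(b) *If $(M_1,g_1)$ and $(M_2,g_2)$ are meshable, so is $M_1\times M_2$ with the metric $a^2g_1+b^2g_2$, for positive functions $a,b$ smooth on each cell. Its constant depends only on the dimensions, the constants of the factors, and upper and lower bounds for $a$ and $b$.*

(c) *Every polyhedral complex of dimension less than $n$ is meshable.*

*Proof.* (a) Give $K_h$ the weights of Lemma 1(b). If $\eta$ and $h$ are small, each simplex is uniformly centered for the metric $h^{-2}f_h^*g'$ frozen at any of its points. Compute the center of each simplex with the metric frozen at its barycenter, and subdivide at these centers. The metric varies by $O(h)$ on a simplex, and centers depend smoothly on the metric. So Lemma 1(a) gives path simplices up to errors $O(h)$.

Here and below, the exact path metrics used for comparison are chosen separately on each simplex. On common faces they agree up to $O(h)$, and Definition 2 is to be read with this convention.

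(b) Triangulate each product of two ordered simplices by the chains in the product order, and add the labels. The consecutive edges of a maximal chain are the consecutive edges of the two factors. They are mutually orthogonal for any frozen values of $a$ and $b$.

(c) Triangulate the cells barycentrically and take the Freudenthal subdivision with $m=\lceil1/h\rceil$. Give each edge its $g$-length divided by $h$, and apply Theorem 3 and Lemma 1(a). □

The next lemma joins two triangulations by a layer. Its combinatorial structure is in the spirit of the Cayley trick [11].

**Lemma 3.** *Let $K$ and $J$ be $\Lambda$-centered complexes of dimension $d$, each with its own weights, and suppose that $J$ subdivides $K$. For some $H=H(\Lambda,d)$, the set $K\times[0,H]$ has a triangulation that is a $\Lambda'$-path complex and refines all the prisms $\kappa\times[0,H]$. Its bottom is $J'$, with labels $\dim\mu$. Its top is $K'$, with labels $d-\dim\kappa$.*

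*Proof.* Give the point $p_\kappa=(c_\kappa,H)$ the weight $R_\kappa+(1-2\theta)H^2$. Consider the pairs $\alpha=(\mu,\kappa)$ with $\mu\in J$, $\kappa\in K$ and $\mu\subset\kappa$, and set $S_\alpha=(\mu\times\{0\})*p_\kappa$. We also allow the pairs $(\emptyset,\kappa)$, with $S_\alpha=p_\kappa$, and $(\mu,\infty)$, with $S_\alpha=\mu\times\{0\}$. Order the pairs by

$$(\mu,\kappa)\le(\tilde\mu,\tilde\kappa)\iff\mu\le\tilde\mu\ \text{ and }\ \tilde\kappa\le\kappa,$$

where $\infty$ is greater than every $\kappa$. Let $c_\alpha$ and $R_\alpha$ be the center and the power of $S_\alpha$. Give $c_\alpha$ the label $\dim\mu+d+1-\dim\kappa$, with $\dim\emptyset=-1$ and $\dim\infty=d+1$.

If $\mu\ne\emptyset$ and $\kappa\ne\infty$, then $c_\alpha=(c_\mu,0)+t(p_\kappa-\bar p)$, where $\bar p$ is the projection of $p_\kappa$ on $\operatorname{aff}\mu\times\{0\}$. Equality of the powers reads

$$(1-2t)\big(H^2+O(1)\big)=(1-2\theta)H^2+O(1).$$

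So $t=\theta+O(H^{-2})$. This is the barycentric coordinate of $c_\alpha$ at $p_\kappa$, and the others are those of $c_\mu$ up to $O(t)$. Choosing $\theta$ small and then $H$ large, we make $c_\alpha$ uniformly interior to $S_\alpha$.

In order of increasing dimension, triangulate each prism as the cone from $p_\kappa$ over its bottom and sides. The simplices are $\mu*p_{\kappa_1}*\dots*p_{\kappa_j}$, with $\mu\subset\kappa_1<\dots<\kappa_j$. Then perform stellar subdivisions at the points $c_\alpha$, in decreasing order.

In such a simplex the first subdivision is at $\alpha=(\mu,\kappa_1)$. It produces the cones from $c_\alpha$ over the facets that omit one vertex of $S_\alpha$. These facets have the same form and involve only smaller pairs. By induction, the vertices of every final simplex form a chain.

Let $\alpha=(\mu,\kappa)<\beta=(\tilde\mu,\tilde\kappa)$. We claim that $c_\beta$ has power $R_\beta$ with respect to all vertices of $S_\alpha$. This is clear for the vertices of $\mu$. If $\kappa\ne\infty$, then $c_\beta\in\tilde\kappa\times[0,H]$ and $c_\kappa-c_{\tilde\kappa}$ is orthogonal to $\tilde\kappa$. Hence

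$$|c_\beta-p_\kappa|^2=|c_\beta-p_{\tilde\kappa}|^2+R_\kappa-R_{\tilde\kappa},$$

which proves the claim for $p_\kappa$. By (3), $|c_\beta-c_\alpha|^2=R_\beta-R_\alpha$. Squared distances are therefore additive along chains, and every simplex is a path simplex. Uniform regularity follows from the uniform interior position of the centers. □

**Lemma 4.** *Let $M_1$ and $M_2$ be meshable complexes of dimension $n$ that meet in a polyhedral subcomplex $\Sigma$ of dimension $n-1$. Suppose that in each $M_i$ the set $\Sigma$ has a collar neighborhood $\Sigma\times[0,t_0]$, with the product cell structure and with $\partial_t$ orthogonal to $\Sigma$ at $t=0$. Then $M_1\cup M_2$ is meshable.*

*Proof.* After rescaling $t$ and shortening the collars, the metric is $g_\Sigma+dt^2+O(t)$. We work in the convex charts $\kappa\times[0,t_0]$, where $\kappa$ is a cell of $\Sigma$. Let $\chi(t)\in[0,1]$ be a smooth cutoff, equal to $1$ near $0$ and to $0$ for $t\ge t_0/2$.

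*1. Rounding.* Replace $f_h$ by $f_h+\chi\,(If_h-f_h)$, where $I$ is affine interpolation and $\chi$ is evaluated at $f_h$. This makes the simplices near $\Sigma$ straight, and changes $f_h$ by $O(h^2)$ in $C^2$.

Take an integer $m$, divisible by the denominators of the vertices of $\Sigma$, with $q\le mh\le2q$. Move each mesh vertex on $\Sigma$ by $O(1/m)$, within its cell, to a point whose coordinates lie in $m^{-1}\mathbb Z$. Fix $q$ large. By the fact stated before Lemma 2, we still have a triangulation of $M_i$. By Lemma 1(b), its simplices are uniformly centered for the frozen metrics. Denote by $K_i$ its trace on $\Sigma$.

Now take the center subdivision, as in the proof of Lemma 2(a), and use the reversed labels $n-1-\dim\sigma$. The result satisfies Definition 2 and has trace $K_i'$.

*2. A common subdivision.* After scaling by $m$, the simplices of $K_1$ and $K_2$ have integer vertices and bounded diameter. Their intersections therefore have finitely many shapes. The barycentric subdivision of the complex of these intersections is thus uniformly regular at scale $h$. As in Lemma 2(c), Theorem 3 gives a common subdivision $J$ of $K_1$ and $K_2$ that is uniformly centered for the frozen metrics.

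*3. The layers.* Push the triangulation of $M_i$ away from $\Sigma$ by $t\mapsto t+Hh\chi(t)$. This changes the metric by $O(h)$. Fill $\Sigma\times[0,Hh]$ by Lemma 3, applied to $K_i$ and $J$.

To do so, compute each $c_\alpha$ with the metric frozen at the barycenter of $\kappa$, or of $\mu$ if $\kappa=\infty$. On each prism, these scaled data differ by $O(h)$ from those of a single constant metric. So the new simplices satisfy Definition 2. Both halves now have the trace $J'$ on $\Sigma$, with the same labels. □

**Lemma 5.** *If $\Sigma$ is polyhedral of dimension $n-1$, then $\Sigma\times[0,1]$ is meshable for every metric of the form $a(x,t)^2dt^2+g_t$.*

*Proof.* Divide $[0,1]$ into $p$ equal parts, and on each slab freeze $t$ in $a$ and $g_t$. By Lemma 2(b) and (c), the slabs are then meshable with a constant independent of $p$. For large $p$, Lemma 2(a) allows us to restore the true metric. Lemma 4 joins the slabs. □

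Lemma 5 applies in particular to *shells*. Let $G_0>G_1$ be positive functions on a complex of simplicial cones. Suppose that they are homogeneous of degree one and smooth away from the origin, with gradients tangent to all faces. On the shell $\{G_1\le1\le G_0\}$, the function $\log G_0/\log(G_0/G_1)$ increases from $0$ to $1$ along rays. Its normalized gradient flow puts the metric in the required form.

**Lemma 6.** *Let $P\subset\mathbb R^n$ be diffeomorphic to a simple rational convex $n$-polytope. Suppose that its facets are colored with $n$ colors, and that facets of the same color are disjoint. Suppose also that near every point common to two facets there is an orthogonal splitting $x=(x',x'')$ such that one facet is a level set of a function of $x'$ and the other of a function of $x''$. Then $P$ minus a small open ball in its interior is meshable.*

*Proof.* We round the corners and then apply Lemma 5.

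*1. A model corner.* Let $\psi\ge0$ be smooth, even and convex, vanishing near $0$, with $\psi(1/n)>1$. Set

$$U=\Big\{s\in\mathbb R^n:\sum_k\psi(s_k)<1\Big\},\qquad D=[0,4]^n\setminus U.$$

We claim that $D$ is meshable. Let $E$ be the square $(-2,2)^2$ with its corners rounded smoothly, convexly and symmetrically, keeping a straight part of length $3$ in each side. Write $s=(s',s_n)$ and $U_0=\{s:(|s'|,s_n)\in E\}$.

The cylinders $|s'|=1$ and $|s'|=3$ cut $[0,4]^n\setminus U_0$ orthogonally into three pieces. Two are products of an interval with a domain of dimension $n-1$. The middle one is a warped product of the curved pentagon $([1,3]\times[0,4])\setminus E$ with an orthant of $S^{n-2}$. All the factors are diffeomorphic to convex polytopes and, since $n\ge3$, have dimension less than $n$. Lemmas 2 and 4 apply. The remaining part of $D$ is the shell between $\partial U$ and $\partial U_0$, so Lemmas 5 and 4 prove the claim.

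*2. A collar of $\partial P$.* Near the facets of color $k$, let $r_k$ be the signed distance to their smooth extensions, positive on the side of $P$. By the splitting hypothesis, $r_l$ and $\nabla r_l$ are constant in the direction $\nabla r_k$ when $l\ne k$. For small $\lambda>0$, put $s_k(x)=(4-r_k(x)/\lambda)_+$, extended by zero, and let $P_\lambda$ be the set where all the $s_k$ vanish. It is diffeomorphic to $P$, with bounds independent of $\lambda$.

For a nonempty set $I$ of colors, let

$$Z_I=\{z\in P_\lambda:r_k(z)=4\lambda\ \ \forall k\in I\},\qquad D_I=\{s\in D:s_k=0\ \ \forall k\notin I\}.$$

The union of the sets $Z_I\times D_I$ is a pure $n$-dimensional subcomplex of $\partial P_\lambda\times D$. The map

$$(z,s)\mapsto z-\lambda\sum_{k\in I}s_k\nabla r_k(z)$$

is a homeomorphism from this subcomplex onto $\{x\in P:\Psi(x)\ge1\}$, where $\Psi=\sum\psi(s_k)$. Its inverse is given by $s_k=s_k(x)$ and $z=x+\lambda\sum s_k\nabla r_k(x)$.

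The pullback metric has no mixed terms, and it equals the product metric $g_{\partial P_\lambda}+\lambda^2|ds|^2$ up to a relative error $O(\lambda)$. By Lemma 2(b) and (c), the product metric is meshable with a constant independent of $\lambda$. By Lemma 2(a), the set $\{\Psi\ge1\}$ is meshable for small $\lambda$.

*3. The interior.* The function $\Psi$ is smooth. Transport to $P$ the rays issuing from an interior point of the convex polytope, and call $b$ their origin in $P$. They are transversal to the facets. Hence, for small $\lambda$, each of them crosses $\Sigma=\{\Psi=1\}$ exactly once and transversally. The same holds for a small sphere around $b$.

The region between this sphere and $\Sigma$ is therefore diffeomorphic to $\Sigma\times[0,1]$. The normalized gradient flow of the second coordinate puts the metric in the form of Lemma 5. By Step 2, $\Sigma$ is polyhedral: it is a subcomplex of the product of $P_\lambda$ with the curved simplex $\partial U\cap[0,4]^n$. The normal flow from $\partial U$ gives its collar on the outer side. Lemmas 5 and 4 complete the proof. □

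### 3.3. General case.

Let $X$ be as in Theorem 3. In this subsection the constants depend only on $n$ and $\Lambda$.

Let $\sigma\in X$ have barycentric coordinates $t_i$. For $\rho\le\sigma$, let $\pi_\rho$ be the orthogonal projection on $\operatorname{aff}\rho$, and put

$$y_\rho(x)=x-\pi_\rho x,\qquad D_\rho=\sum_{i\notin\rho}t_i.$$

Then $D_\rho\asymp|y_\rho|$ on $\sigma$. We need a substitute for $|y_\rho|$ which, near each larger face, is constant in the directions normal to that face.

**Lemma 7.** *For $\rho<\sigma$ there is a function $G^\sigma_\rho$ of $y_\rho$, positively homogeneous of degree one, with $\frac12|y_\rho|\le G_\rho^\sigma\le2|y_\rho|$. For $y_\rho\neq0$ it is smooth in $y_\rho$ and in the shape of $\sigma$. If $\rho<\tau\le\sigma$, then*

$$G_\rho^\sigma(x+y)=G^\tau_\rho(x)\qquad\text{for }x\in\operatorname{aff}\tau,\quad y\perp\tau,\quad|y|\le c|y_\rho(x)|. \tag{8}$$

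*Proof.* We use a regularized maximum, as in [7, Chapter I]. For $\rho<\nu\le\sigma$ and small $\varepsilon$ let

$$\alpha_\nu(x)=\varepsilon^{\dim\nu}+\log|\pi_\nu x-\pi_\rho x|.$$

Define $\log G^\sigma_\rho$ as the mean of $\max_\nu(\alpha_\nu+\xi_\nu)$. Here the $\xi_\nu$ are independent, with a common smooth density supported in $|\xi|\le\varepsilon^n/8$. Terms that are below the maximum by more than $\varepsilon^n/4$ have no effect. All the assertions except (8) follow at once.

Let $x\in\operatorname{aff}\tau$ with $|y_\rho(x)|=1$, and let $\nu\not\le\tau$. Put $j=\dim\nu$ and $s=\operatorname{dist}(x,\operatorname{aff}\nu)$. Then $\alpha_\nu\le\varepsilon^j-s^2/2$.

If $s^2\ge4\varepsilon^j$, this gives $\alpha_\nu\le\alpha_\tau-\varepsilon^n$. Otherwise, the barycentric coordinates show that $x$ is within $Cs$ of $\operatorname{aff}(\nu\cap\tau)$. In this case $\nu\cap\tau\ne\rho$ and

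$$\alpha_{\nu\cap\tau}\ge\varepsilon^{j-1}-C\varepsilon^j\ge\alpha_\nu+\varepsilon^n.$$

So only the terms with $\nu\le\tau$ matter in a fixed neighborhood of $x$. They factor through $\pi_\tau$, and (8) follows. □

By (8) we may omit the superscript. Also, $\nabla G_\rho$ is tangent to every face containing $\rho$.

Let $\delta_k=\delta^{k+1}$, with $\delta$ small and rational. Define $X_k$ by removing from $X$ all the sets $\{G_\rho<\delta_{\dim\rho}\}$ with $\dim\rho<k$. For a $k$-simplex $\rho$ put

$$\rho^\circ=\{x\in\rho:G_\tau(x)\ge\delta_{\dim\tau}\ \ \forall\tau<\rho\}.$$

If $k<n$, the vectors $y_\rho$ in the simplices containing $\rho$ generate a complex of cones. Let $C_\rho$ be its part where $G_\rho\le\delta_k$.

**Lemma 8.** *For small $\delta$ the following statements hold.*

(a) *For $k<n$, the sets $X_k\cap\{G_\rho\le2\delta_k\}$, with $\dim\rho=k$, are disjoint. Each of them is the orthogonal product $\rho^\circ\times2C_\rho$.*

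(b) *Every $\rho^\circ$ is diffeomorphic to a simple rational convex polytope that depends only on $\dim\rho$ and $\delta$.*

(c) *If $\dim\sigma=n$, then $\sigma^\circ$ satisfies the hypotheses of Lemma 6.*

*Proof.* We have $D_{\tau\cap\rho}\le D_\tau+D_\rho$, with $D_\emptyset=1$. If $\tau$ and $\rho$ are not nested, their intersection has smaller dimension than both. So wherever the constraint of $\tau\cap\rho$ holds, and everywhere if $\tau\cap\rho=\emptyset$,

$$G_\tau\le2\delta_{\dim\tau}\ \text{ and }\ G_\rho\le2\delta_{\dim\rho}\ \text{ cannot both hold.} \tag{9}$$

(a) Disjointness follows from (9). Write $x=x'+y$, with $x'\in\operatorname{aff}\rho$ and $y\in2C_\rho$. Suppose that either $x\in X_k$ or $x'\in\rho^\circ$.

The constraints of the facets of $\rho$ show that the coordinates $t_i$, $i\in\rho$, are at least $c\,\delta_{k-1}$ at both points. Thus $x'\in\rho$ and $x\in X$. For $\tau<\rho$ we have $|y|\le C\delta|y_\tau(x')|$, so $G_\tau(x)=G_\tau(x')$ by (8). The remaining constraints defining $X_k$ hold by (9). Hence $x\in X_k$ if and only if $x'\in\rho^\circ$.

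(b) In the definition of $\rho^\circ$ replace $G_\tau$ by $G_{\tau,s}=(1-s)D_\tau+sG_\tau$, for $0\le s\le1$. These sets are compact and interior to $\rho$, and for $s=0$ we get a rational convex polytope.

As in (9), the constraints active at a point form a chain $\tau_1<\dots<\tau_j$. By homogeneity, the derivative of $\log G_{\tau_i,s}$ in the direction $y_{\tau_l}$ equals $1$ if $l\le i$. It is $O(\delta)$ if $l>i$. So the active gradients are independent for all $s$.

By a partition of unity, $\partial_s$ lifts to a vector field in $(x,s)$ tangent to all the boundary faces. Its flow is the required diffeomorphism.

(c) Color the facet $\{G_\tau=\delta_{\dim\tau}\}$ by $\dim\tau$. By (9), two facets meet only if their faces are nested, say $\tau<\rho$. Near their intersection, $G_\tau$ depends only on $\pi_\rho x$ by (8), while $G_\rho$ depends only on $y_\rho$. □

*End of the proof of Theorem 3.* The set $X_n$ is the disjoint union of the cells $\sigma^\circ$. By Lemma 6 it is meshable after removing one ball from each cell. For $k=n-1,\dots,1$, Lemma 8 gives

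$$X_k=X_{k+1}\cup\bigcup_{\dim\rho=k}\rho^\circ\times C_\rho.$$

A radial rescaling, linear near the origin, identifies $C_\rho$ with the simplicial cone over the link of $\rho$. Both factors are thus polyhedral of dimension less than $n$, and the products are meshable by Lemma 2.

They meet $X_{k+1}$ in the polyhedral complex $\bigcup\rho^\circ\times\{G_\rho=\delta_k\}$. The flow of $\nabla G_\rho$ gives orthogonal collars on both sides, so Lemma 4 applies. For $k=0$ we attach in the same way the shells $\{|y_\rho|\ge\delta_0/4,\ G_\rho\le\delta_0\}$.

We conclude that $X$ is meshable after removing a ball around each vertex and a ball inside each $n$-simplex. Every cell, chart and collar used above depends only on the shape of one simplex, and can be chosen smoothly near each shape. The shapes range over a compact set, so all constants depend only on $n$ and $\Lambda$.

It remains to straighten the simplices and fill the balls. Give the vertices the weights $h^2w$, with $w$ from Lemma 1(b). If a vertex $v$ lies on the boundary of a removed ball with center $b$ and radius $R$, move it radially by $O(h^2)$ so that

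$$|v-b|^2-h^2w(v)=R^2. \tag{10}$$

Replace all the curved simplices by the straight ones with these vertices. This amounts to a map $\mathrm{id}+u$ with $u=O(h^2)$ and $\nabla u=O(h)$. Extend $u$ to each ball, homogeneously of degree one about $b$. The extended map preserves the faces of $X$, so it is a homeomorphism for small $h$.

Hence the straight simplices, together with the cones from the points $b$, subdivide $X$. Fix $h$, depending only on $n$ and $\Lambda$, so small that the straight simplices are uniformly centered.

Take their center subdivision, extend it to the balls by cones, and give each $b$ the label $n$. By (10), the center of a simplex inscribed in a sphere is the projection of $b$ on its affine hull. So the cones are also path simplices. We have obtained a $\Lambda'$-path complex, and Lemma 1(b) completes the proof. □

## 4. Application to a semilinear state equation

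In this section we consider the state equation of the boundary control problem in [4, Section 3.2], in any dimension $N\ge2$. Let $\Omega$ be a bounded Lipschitz polyhedron, and let $A$ and $\mathcal T_h$ be as in Theorem 1. Fix $p>N$ and $r=Np/(N+p)$. We make the following assumptions.

1. $a_0\in L^r(\Omega)$, with $a_0\ge0$ and $a_0\not\equiv0$.
2. $f$ is a Carathéodory function, nonincreasing in the second variable, with $f(\cdot,0)\in L^r(\Omega)$.
3. There is $\beta\in L^r(\Omega)$ such that $|f(x,s)-f(x,t)|\le\beta(x)|s-t|$ for all $s,t$.

For $u\in L^\infty(\Gamma)$, the state $y_u\in H^1(\Omega)$ is defined by

$$a(y_u,z):=\int_\Omega(A\nabla y_u\cdot\nabla z+a_0y_uz)\,dx=\int_\Omega f(x,y_u)z\,dx+\int_\Gamma uz\,ds\qquad\forall z\in H^1(\Omega).$$

We denote by $y_h(u)$ its piecewise linear Galerkin approximation, computed with exact integration and without mass lumping. Both exist and are unique by strong monotonicity. Let $\Pi_h$ be the Lagrange interpolation operator.

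**Theorem 4.** *Under the above assumptions there are $h_0>0$ and $C>0$ such that the following statements hold for $h\le h_0$ and $u,v\in L^\infty(\Gamma)$.*

(a) *If $u\le v$ and $u\ne v$, then $y_h(u)<y_h(v)$ in $\bar\Omega$.*

(b) *If $y_u\in W^{1,p}(\Omega)$, then*

$$\|y_u-y_h(v)\|_{L^\infty(\Omega)}\le C\Big(\|y_u-\Pi_hy_u\|_{W^{1,p}(\Omega)}+\|u-v\|_{W^{1,p'}(\Omega)'}\Big).$$

*For such $u$, the convergence $u_h\to u$ in the weak-star topology of $L^\infty(\Gamma)$ implies that $y_h(u_h)\to y_u$ uniformly.*

*Proof.* For $0\le\gamma\le\beta$ put $b(y,z)=a(y,z)+\int_\Omega\gamma yz\,dx$. By Hölder's inequality,

$$\int_\Omega(a_0+\gamma)\varphi_i\varphi_j\,dx\le Ch^{N-2}\,h^{1-N/p}.$$

In view of (1), $b(\varphi_i,\varphi_j)<0$ on every edge for $h\le h_0$, uniformly in $\gamma$. The matrix of $b$ is thus an irreducible Stieltjes matrix with nonnegative row sums, and its inverse is positive.

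Let $\gamma$ be the difference quotient of $-f$ between $y_h(u)$ and $y_h(v)$. Then $b(y_h(v)-y_h(u),\varphi_i)=\int_\Gamma(v-u)\varphi_i\,ds$, and (a) follows.

For (b) we adapt the argument of [5]. With a suitable $\gamma$, the function $e=y_h(v)-\Pi_hy_u$ satisfies $b(e,z)=G(z)$ for all discrete $z$, where

$$G(z)=a(y_u-\Pi_hy_u,z)+\int_\Omega\big(f(x,\Pi_hy_u)-f(x,y_u)\big)z\,dx+\int_\Gamma(v-u)z\,ds.$$

By the Sobolev embeddings, the norm $\|G\|$ in $W^{1,p'}(\Omega)'$ is bounded by the right-hand side in (b).

For $k\ge0$ let $z=\Pi_h(e-k)_+$, and let $m(k)$ be $h^N$ times the number of vertices where $e>k$. The sign properties of the matrix give $b(z,z)\le b(e,z)$. Since the support of $z$ has measure at most $Cm(k)$, we deduce

$$\|z\|_{H^1(\Omega)}\le C\|G\|\,m(k)^{1/2-1/p}.$$

Choose $s>2p/(p-2)$ such that $H^1(\Omega)\subset L^s(\Omega)$. For $l>k$ we obtain

$$(l-k)^sm(l)\le C\|G\|^s\,m(k)^{s(1/2-1/p)}.$$

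The last exponent is greater than one, so the iteration of G. Stampacchia [16, Lemme 4.1] yields $e\le C\|G\|$. The same argument applies to $-e$, and the estimate follows from the embedding $W^{1,p}(\Omega)\subset L^\infty(\Omega)$.

The last assertion holds because $\Pi_hy_u\to y_u$ in $W^{1,p}(\Omega)$ and the trace operator $W^{1,p'}(\Omega)\to L^1(\Gamma)$ is compact. □

**Remark 3.** The uniform convergence in (b) is the property used in [4] to pass to the limit in the pointwise state constraints. For boundary controls in dimension three it was obtained there under hypothesis (H2). Theorem 1 provides triangulations satisfying that hypothesis on every convex polyhedron, for every elliptic operator with symmetric Lipschitz coefficients.

## References

[1] S. Ali, M. Ashyraliyev, S. Korotov, and S. Silvestrov, *Generalization of Strang-Fix remark for discrete maximum principles on tetrahedral meshes*, arXiv:2610.20403 (2026).

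[2] J. Brandts, S. Korotov, M. Křížek, and J. Šolc, *On nonobtuse simplicial partitions*, SIAM Rev. **51** (2009), 317–335.

[3] Yu.D. Burago and V.A. Zalgaller, *Polyhedral embedding of a net*, Vestnik Leningrad. Univ. **15** (1960), 66–80.

[4] E. Casas and M. Mateos, *Uniform convergence of the FEM. Applications to state constrained control problems*, Comput. Appl. Math. **21** (2002), 67–100.

[5] P.G. Ciarlet and P.A. Raviart, *Maximum principle and uniform convergence for the finite element method*, Comput. Methods Appl. Mech. Engrg. **2** (1973), 17–31.

[6] Y. Colin de Verdière and A. Marin, *Triangulations presque équilatérales des surfaces*, J. Differential Geom. **32** (1990), 199–207.

[7] J.-P. Demailly, *Complex analytic and differential geometry*, online book, Université de Grenoble, 2012.

[8] D. Eppstein, J.M. Sullivan, and A. Üngör, *Tiling space and slabs with acute tetrahedra*, Comput. Geom. **27** (2004), 237–255.

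[9] H. Freudenthal, *Simplizialzerlegungen von beschränkter Flachheit*, Ann. of Math. **43** (1942), 580–582.

[10] D. Glickenstein, *Geometric triangulations and discrete Laplacians on manifolds*, arXiv:math/0508188 (2005).

[11] B. Huber, J. Rambau, and F. Santos, *The Cayley trick, lifting subdivisions and the Bohne-Dress theorem on zonotopal tilings*, J. Eur. Math. Soc. **2** (2000), 179–198.

[12] E. Kopczyński, I. Pak, and P. Przytycki, *Acute triangulations of polyhedra and $\mathbb R^N$*, Combinatorica **32** (2012), 85–110.

[13] F.W. Letniowski, *Three-dimensional Delaunay triangulations for finite element approximations to a second-order diffusion operator*, SIAM J. Sci. Statist. Comput. **13** (1992), 765–770.

[14] X. Li and W. Huang, *An anisotropic mesh adaptation method for the finite element solution of heterogeneous anisotropic diffusion problems*, J. Comput. Phys. **229** (2010), 8072–8094.

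[15] J.R. Munkres, *Elementary differential topology*, revised ed., Princeton University Press, Princeton, 1966.

[16] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier (Grenoble) **15** (1965), 189–258.

[17] E. VanderZee, A.N. Hirani, V. Zharnitsky, and D. Guoy, *A dihedral acute triangulation of the cube*, Comput. Geom. **43** (2010), 445–452.

[18] J. Xu and L. Zikatanov, *A monotone finite element scheme for convection-diffusion equations*, Math. Comp. **68** (1999), 1429–1446.

[19] *The orthoscheme dissection of a simplex*, preprint, arXiv:2612.32687 (2026).
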